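\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\OO}{\mathscr O}
\newcommand{\eps}{\varepsilon}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\bdr}{\operatorname{bdr}}
\DeclareMathOperator*{\eli}{ess\,liminf}
\DeclareMathOperator*{\els}{ess\,limsup}
\setlist[enumerate]{label=\textup{(\roman*)}}

\title{Comparison and representation of weak solutions of non-convex, time-measurable Hamilton-Jacobi equations under semismooth state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

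\begin{abstract}
We study evolutionary Hamilton-Jacobi equations under state constraints, for Hamiltonians that are measurable in time, satisfy uniform Lipschitz conditions in the state and in the fiber, and need not be convex. The constraint is a Lipschitz set with semismooth boundary. This class contains convex bodies, $C^1$ domains, and all Lipschitz polyhedral or semialgebraic sets. The only controllability assumption is the classical inward pointing condition, that is, linear coercivity along the inner normals. We prove a comparison principle for semicontinuous sub- and supersolutions. Under an integrability condition in time, we deduce that there is exactly one weak solution vanishing at infinity. It is continuous, it equals the min-max of Hamilton's action over constrained arcs, and it is stable under weak convergence in time of Hamiltonians satisfying the assumptions uniformly. Comparison may fail if semismoothness is lost at a single boundary point.
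\end{abstract}

\section{Introduction}

This paper is concerned with the Hamilton-Jacobi equation
\begin{equation}\label{HJ}
-V_t+H(t,x,-D_xV)=0\quad\text{on }(0,+\infty)\times\OO,
\end{equation}
where $\OO$ is the interior of a closed set of state constraints $\Omega\subset\R^n$ and the Hamiltonian $H:\R^+\times\R^n\times\R^n\to\R$ is measurable in time. Following Soner \cite{So}, the constraint is encoded by asking $V$ to be a subsolution in $\OO$ and a supersolution on the whole of $\Omega$. On infinite horizon, the terminal condition is
\begin{equation}\label{van}
\lim_{t\to+\infty}\ \sup_{x\in\Omega}|V(t,x)|=0 .
\end{equation}

Soner treated autonomous control problems under an \emph{inward pointing condition}: at each boundary point some admissible velocity enters $\OO$ transversally. Capuzzo-Dolcetta and Lions \cite{CL} extended the theory to general Hamiltonians. To obtain continuity and stability of solutions, one needs a comparison principle for sub- and supersolutions that are merely semicontinuous. Such principles were proved by Barles and Perthame \cite{BP} on smooth domains, and by Ishii and Koike \cite{IK} for autonomous control problems on non-smooth sets. For differential games we refer to \cite{Ko,BQV}.

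Without constraints, measurability in time is enough for well-posedness, as shown by Ishii \cite{I85} and by Lions and Perthame \cite{LP}. The situation changes when $\Omega$ has corners. The usual way of pushing a trajectory into $\OO$ is to follow an inward velocity for a short while and then to reproduce the trajectory with a delay. This requires regularity in time. The resulting linear distance estimates hold for data of bounded variation \cite{BV}, but they may fail for measurable and even for continuous data \cite{BFV} (cf. also \cite{BBV}). Frankowska and Mazzola \cite{FM} reached measurable data by strengthening the pointing condition: each velocity $q$ that does not point in the right direction must admit a replacement $w$ such that $w-q$ does. The outward form of this condition underlies the infinite horizon theory of Basco and Frankowska \cite{BF}. Basco \cite{Ba}, and recently Misztela and Plaskacz \cite{MP}, transferred that theory to abstract Hamiltonians by representing them through control systems. These results need convexity in the fiber, and the strengthened condition can fail even for a coercive autonomous Hamiltonian on a quadrant (Remark \ref{rem:main}). A related time-measurable problem, on a one-dimensional junction, is studied in \cite{Br}.

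The question addressed in \cite{Ba} is whether the weak solution of \eqref{HJ}--\eqref{van} is unique and is the value of a variational problem under state constraints. Our contribution is an affirmative answer without convexity and under the classical inward pointing condition. We assume that $H$ satisfies Lipschitz conditions in $(x,p)$ uniformly in time and that $\Omega$ is a semismooth Lipschitz set. The main result is a comparison principle for semicontinuous sub- and supersolutions (Theorem \ref{th:comp}). To our knowledge, it is new even for a cube and Hamiltonians continuous in time. Under an integrability condition it yields existence, uniqueness, continuity, a min-max representation, and stability (Theorems \ref{th:rep} and \ref{th:stab}). We do not treat outward conditions, or Lipschitz constants that are only integrable in time, so the results of \cite{Ba,BF,MP} are not special cases of ours.

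The proof uses no delay. Near a boundary point, taken as the origin, a supersolution $V(t,x)$ is compared with $u(t,y)/\lambda(t)$, where $u$ is a subsolution and $y$ is an inward displacement of $\lambda(t)x$. This dilation preserves spatial gradients, so convexity is not needed. It also leaves the fraction $1-\lambda$ of the Hamiltonian free to pay for the displacement. Dilations by a constant factor close to $1$ were used on star-shaped domains in \cite{CL}, and mixing with inward velocities is a familiar device for convex constraints \cite{BrF}. Here $\lambda$ travels from near $0$ to near $1$, with $1-\lambda$ decaying like a small negative power of the elapsed time. This rate allows us to start from an arbitrary sequence of interior points, and it is slow enough for the error caused by $\lambda'$ to be absorbed.

The paper is organized as follows. Section 2 collects the tools from non-smooth analysis. Section 3 contains the comparison principle, and Section 4 the results on infinite horizon. In Section 5 we show that semismoothness cannot be omitted.

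\medskip
\noindent\textsc{Notations:} $B(x,r)$ is the closed Euclidean ball, $\B:=B(0,1)$, and $d(x,E)$ is the distance from $x$ to $E$. We write $\bdr E$, $\operatorname{co}E$, and $E^-$ for the boundary, the convex hull, and the negative polar cone of $E$. The family of non-empty compact convex subsets of $\R^n$ is $\mathscr C^n_b$, and $\sigma_W(p):=\max_{w\in W}\ps pw$ for $W\in\mathscr C_b^n$. Throughout, $\Omega$ is closed and non-empty, and $\OO:=\operatorname{int}\Omega$.

\section{Preliminaries on non-smooth analysis}

We denote by $T_\Omega(x)$ the contingent cone, by $\bar N_\Omega(x)$ the Clarke normal cone, and by $\partial g$ the Clarke gradient of a Lipschitz function $g$. Recall from \cite{Cl} that $\partial g$ is upper semicontinuous and that
\[
\bar N_\Omega(x)^-\subset T_\Omega(x),\qquad T_\Omega(x)^-\subset\bar N_\Omega(x).
\]

\begin{definition}\label{def:ss}
The set $\Omega$ is \emph{Lipschitz} if, for each $z\in\bdr\Omega$, there are orthonormal coordinates $x=(x',x_n)$ centered at $z$ in which $\Omega$ coincides near $0$ with $\{g\le0\}$, where
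\[
g(x)=\psi(x')-x_n,\qquad \psi\text{ Lipschitz},\qquad\psi(0)=0.
\]
It is \emph{semismooth at} $z$ if, for some such coordinates,
\begin{equation}\label{ss}
\max_{\zeta\in\partial\psi(x')}|\psi(x')-\ps\zeta{x'}|=o(|x'|)\quad\text{as }x'\to0 .
\end{equation}
We call $\Omega$ \emph{semismooth} if it is Lipschitz and semismooth at every boundary point.
\end{definition}

In these coordinates $\OO$ coincides near $0$ with $\{g<0\}$, and $\bar N_\Omega(z)=\R^+\partial g(0)$. Condition \eqref{ss} holds for the semismooth functions of Mifflin \cite{Mi}. These include convex and $C^1$ functions, their linear combinations, finite maxima and minima, and all Lipschitz semialgebraic functions \cite{BDL}. Hence closed convex sets with non-empty interior, $C^1$ domains, and Lipschitz polyhedral or semialgebraic sets are semismooth. Re-entrant corners are allowed.

Semismoothness will be used only through the next lemma.

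\begin{lemma}\label{lem:star}
Assume \eqref{ss} and let $\beta>0$.

Then, for all $x$ in some ball centered at $0$ and all $\lambda\in(0,1]$,
\begin{equation}\label{star}
g(\lambda x)\le\lambda g(x)+\beta(1-\lambda)|x|.
\end{equation}
\end{lemma}

\begin{proof}
Take a ball on which $g(y)-\ps\zeta y\le\beta|y|$ for all $\zeta\in\partial g(y)$, and put $h(s):=g(sx)$. For a.e. $s\in(0,1)$ we have $h'(s)=\ps\zeta x$ with $\zeta\in\partial g(sx)$. So $(h(s)/s)'\ge-\beta|x|/s$. Integrate over $[\lambda,1]$ and use $\lambda\log(1/\lambda)\le1-\lambda$.
\end{proof}

We also need two known results. The first is the penalization lemma of viscosity theory, and the second is the measurable viability theorem.

\begin{lemma}[\cite{CIL}]\label{lem:pen}
On a compact set, let $Z$ be a finite sum of real-valued upper semicontinuous functions and let $P\ge0$ be continuous. Assume that $Z$ has a unique maximizer $\bar z$ on $\{P=0\}$, and let $z_\eps$ maximize $Z-P/\eps$.

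Then, as $\eps\to0+$, we have $z_\eps\to\bar z$ and $P(z_\eps)/\eps\to0$, and each summand of $Z(z_\eps)$ converges to its value at $\bar z$.
\end{lemma}

\begin{lemma}[\cite{De,Ta}]\label{lem:via}
Let $F:\R^+\times\Omega\rightsquigarrow\R^n$ be bounded, with values in $\mathscr C^n_b$, measurable in $t$ and upper semicontinuous in $x$. Assume that $F(t,x)\cap T_\Omega(x)\ne\emptyset$ for all $(t,x)$.

Then, for every $(t,x)\in\R^+\times\Omega$, there is a Lipschitz arc $\xi:[t,+\infty)\to\Omega$ with $\xi(t)=x$ and $\xi'(s)\in F(s,\xi(s))$ a.e.
\end{lemma}

\section{Comparison of sub- and supersolutions}

Let $t\mapsto H(t,x,p)$ be measurable for all $x,p$. We consider the following conditions:
\begin{description}
\item[\normalfont H.1.] there is $M>0$ such that, for all $t\ge0$ and $x,y,p,q\in\R^n$,
\[
|H(t,x,p)-H(t,y,q)|\le M(1+|p|)|x-y|+M|p-q|;
\]
\item[\normalfont H.2.] there is a bounded measurable $\varphi:\R^+\to\R^+$ with $|H(t,x,0)|\le\varphi(t)$ on $\R^+\times\Omega$;
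\item[\normalfont I.P.C.] for all $z\in\bdr\Omega$ and $T>0$ there is $r>0$ such that
\[
H(t,z,-\nu)\ge r|\nu|-\varphi(t)\qquad\forall t\in[0,T],\ \forall\nu\in\bar N_\Omega(z).
\]
\end{description}
We use the notion of weak solution of \cite{I85,LP}, in the simple form allowed by H.1. Let $I\subset(0,+\infty)$ be an open interval. A \emph{test function} has the form $\Psi(t,x)+\int_0^tb$, with $\Psi\in C^1$ and $b$ locally integrable.

\begin{definition}\label{def:sol}
All functions below are assumed to be bounded on bounded sets.
\begin{enumerate}
\item An upper semicontinuous $u:I\times\OO\to\R$ is a \emph{subsolution} if, whenever $u$ minus a test function has a local maximum at $(t,x)$,
\[
\eli_{s\to t}\,\{H(s,x,-D_x\Psi(t,x))-b(s)\}\le\Psi_t(t,x).
\]
\item A lower semicontinuous $V:I\times\Omega\to\R$ is a \emph{supersolution} if, whenever $V$ minus a test function has a local minimum relative to $I\times\Omega$ at $(t,x)$,
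\[
\els_{s\to t}\,\{H(s,x,-D_x\Psi(t,x))-b(s)\}\ge\Psi_t(t,x).
\]
\item A supersolution $V$ is a \emph{weak solution} if the upper semicontinuous envelope of its restriction to $I\times\OO$ is a subsolution.
\end{enumerate}
\end{definition}

If $\Omega$ is Lipschitz, a subsolution is always extended to $z\in\bdr\Omega$ by
\begin{equation}\label{ext}
u(t,z):=\limsup_{(s,y)\to(t,z),\ y\in\OO}u(s,y).
\end{equation}
The extension is upper semicontinuous on $I\times\Omega$. No continuity along cones is assumed.

\begin{theorem}[Comparison]\label{th:comp}
Assume \textup{H.1-2} and \textup{I.P.C.}, and let $\Omega$ be semismooth. Let $u$ be a subsolution and $V$ a supersolution.

Then, for all $t<T$ in $I$ and all $z\in\Omega$,
\[
u(t,z)-V(t,z)\le\max\{u(T,x)-V(T,x)\mid x\in\Omega\cap B(z,M(T-t))\}.
\]
\end{theorem}

\begin{remark}\label{rem:main}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item I.P.C. holds for any $\Omega$ if $H(t,x,p)\ge r|p|-\varphi(t)$. For an Isaacs Hamiltonian $\min_{a_2}\max_{a_1}\{\ps fp-\ell\}$ with $|\ell|\le\varphi$, it holds if for each unit $\nu\in\bar N_\Omega(z)$ and each $a_2$ there is $a_1$ with $\ps{f(t,z,a_1,a_2)}\nu\le-r$.
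\item Let $\Omega=\{x_2\ge|x_1|\}$ and $H=\sigma_D$, where $D=\operatorname{co}(\B\cup\{q\})$ and $q=(3,2)$. Then I.P.C. holds. At the vertex, $q$ points outside $\Omega$ and no vector $w-q$ with $w\in D$ points into $\OO$. So the inward form of the condition in \cite{FM} fails.
\item If $H$ is continuous, the proof uses only $C^1$ test functions. It then applies to ordinary viscosity sub- and supersolutions.
\end{enumerate}
\end{remark}

The proof of Theorem \ref{th:comp} is given after three lemmas and a local estimate. Its assumptions are in force for the rest of this section.

\subsection{Inward directions}

We first extract from I.P.C. a convex set of inward velocities that does not depend on time.

\begin{lemma}\label{lem:W}
Let $z\in\bdr\Omega$ and $T>0$, and use the coordinates of Definition \ref{def:ss}.

Then there are $\kappa,C>0$, an open ball $U$ centered at $0$ with $\Omega\cap U=\{g\le0\}\cap U$, and $W\in\mathscr C_b^n$ with $W\subset(M+1)\B$, such that:
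\begin{enumerate}
\item $g(x+hw)\le g(x)-\kappa h$ whenever $h\ge0$, $w\in W$, and $x,\,x+hw\in U$;
\item $H(t,x,-p)+\sigma_W(p)\ge\kappa(1+|p|)-C$ for all $t\le T$, $x\in U$, and $p\in\R^n$.
\end{enumerate}
These objects depend on $H$ only through $M$, $r$, and $\sup\varphi$.
\end{lemma}

\begin{proof}
Every $\nu\in\bar N_\Omega(0)$ has the form $h\zeta$ with $\zeta\in\partial g(0)$ and $0\le h=-\nu_n\le|\nu|$. By I.P.C., H.1, and the minimax theorem,
\begin{align*}
H(t,0,-p)+\varphi(t)&\ge\sup_{\nu\in\bar N_\Omega(0)}\{-r\nu_n-M|\nu-p|\}\\
&=\min_{|w|\le M}\ \sup_{\nu\in\bar N_\Omega(0)}\{-r\nu_n+\ps w{\nu-p}\}=-\sigma_{W_0}(p),
\end{align*}
where
\[
W_0:=\{w\in M\B\mid\ps\zeta w\le-r\ \ \forall\zeta\in\partial g(0)\}.
\]
This set is non-empty because the left-hand side is finite. Let $\Lambda$ be a Lipschitz constant of $g$, and put $\kappa:=\min\{1/2,\,r/(2\Lambda+2)\}$ and $W:=W_0+2\kappa\B$. Then $\ps\zeta w\le-2\kappa$ on $\partial g(0)\times W$. If $U$ is small, $\ps\zeta w\le-\kappa$ on $\partial g(x)\times W$ for all $x\in U$, and (i) follows from the mean value theorem. If the radius of $U$ is at most $\kappa/M$, then H.1 and the identity $\sigma_W=\sigma_{W_0}+2\kappa|\cdot|$ give (ii) with $C:=1+\sup\varphi$.
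\end{proof}

\subsection{Monotonicity along tubes}

The next lemma is Ishii's doubling argument \cite{I85}, with a weight depending on time.

\begin{lemma}\label{lem:dbl}
Let $\lambda>0$ and $\Phi$ be $C^1$ functions. Assume that $u(t,y)-\lambda(t)V(t,x)-\Phi(t,x,y)$ has a local maximum on $I\times\Omega\times\OO$ at $(\bar t,\bar x,\bar y)$.

Then, with $\lambda$, $\Phi$ and their derivatives evaluated at that point,
\[
\eli_{s\to\bar t}\,\{H(s,\bar y,-D_y\Phi)-\lambda H(s,\bar x,D_x\Phi/\lambda)\}\le\Phi_t+\lambda'V(\bar t,\bar x).
\]
\end{lemma}

\begin{proof}
Adding a quadratic term to $\Phi$, we may assume that the maximum is strict. Write the expression in braces as $b(s)-\tilde b(s)$, with $b(s):=H(s,\bar y,-D_y\Phi)$. On a small compact neighborhood of $(\bar t,\bar t,\bar x,\bar y)$, maximize in $(t,s,x,y)$ the function
\[
u(t,y)-\lambda(t)V(s,x)-\Phi(t,x,y)-\int_s^tb-\frac{(t-s)^2}{2\eps}.
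\]
By Lemma \ref{lem:pen}, the maximizers $(t_\eps,s_\eps,x_\eps,y_\eps)$ tend to $(\bar t,\bar t,\bar x,\bar y)$ and $V(s_\eps,x_\eps)\to V(\bar t,\bar x)$. Put $a_\eps:=(t_\eps-s_\eps)/\eps$. We apply Definition \ref{def:sol} to $u$ with $(s,x)$ frozen, and to $V$ with $(t,y)$ frozen. Since H.1 is uniform in time, we get
\[
0\le\Phi_t+\lambda'V(\bar t,\bar x)+a_\eps+o(1),\qquad
\els_{s\to s_\eps}\,\{\tilde b(s)-b(s)\}\ge a_\eps+o(1).
\]
Eliminate $a_\eps$ and let $\eps\to0$. The conclusion follows because $t\mapsto\eli_{s\to t}\{b(s)-\tilde b(s)\}$ is lower semicontinuous.
\end{proof}

Let $[t_1,t_2]\subset I$, $x_1\in\Omega$, $y_1\in\OO$, and $W\in\mathscr C_b^n$. Let $\theta$ be a non-increasing $C^1$ function on a neighborhood of $[t_1,t_2]$, with values in $[0,1)$. Put
\[
\lambda:=1-\theta,\qquad\Theta(t):=\int_{t_1}^t\theta .
\]
The associated \emph{tube} is the family of non-empty compact sets
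\[
K(t):=\{(x,y)\mid x\in\Omega\cap B(x_1,M(t-t_1)),\ \ y\in y_1+\lambda(t)(x-x_1)+\Theta(t)W\},
\]
where $t\in[t_1,t_2]$. Notice that $K(t_1)=\{(x_1,y_1)\}$. We call the tube \emph{admissible} if $y\in\OO$ at all its points and one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $\theta\equiv0$, $x_1=y_1$, and $W=\{0\}$, in which case we put $C:=0$;
\item $W,U,\kappa,C$ are given by Lemma \ref{lem:W} with $T>t_2$, and at all points of the tube
\begin{equation}\label{adm}
y\in U,\qquad\lambda'(t)|x-x_1|+M|x-y|<\kappa\theta(t).
\end{equation}
\end{enumerate}

\begin{lemma}\label{lem:tube}
Let $K$ be an admissible tube, and let $S\in\R$ satisfy $u(t,y)\le S$ on it.

Then the following function is non-decreasing on $[t_1,t_2]$:
\[
m(t):=\max_{(x,y)\in K(t)}\Big\{\frac{u(t,y)-\theta(t)S}{\lambda(t)}-V(t,x)\Big\}+C\int_{t_1}^t\frac\theta\lambda .
\]
\end{lemma}

\begin{proof}
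The function $m$ is upper semicontinuous. If it is not non-decreasing, there are $t_3\in(t_1,t_2]$ and $\eta>0$ such that $m(t)+\eta t$ attains its maximum $c$ over $[t_1,t_3]$ at some $\bar t<t_3$. Let $(\bar x,\bar y)\in K(\bar t)$ realize $m(\bar t)$, and put $f(t):=c-\eta t-C\int_{t_1}^t\theta/\lambda$. Then
\[
u(t,y)-\lambda(t)V(t,x)-\theta(t)S-\lambda(t)f(t)\le0
\]
on the tube for $t\le t_3$, with equality at $(\bar t,\bar x,\bar y)$. At that point,
\begin{equation}\label{sign}
V+f-S=(u-S)/\lambda\le0,\qquad\lambda f'=-C\theta-\eta\lambda .
\end{equation}

For $E\in\mathscr C_b^n$, let $Q_E$ be half the squared distance in $\R\times\R^n$ from the closed convex cone $\{(h,hw)\mid h\ge0,\ w\in E\}$. This function is $C^1$, and its gradient lies in the polar cone $\{(p_0,p)\mid p_0\le-\sigma_E(p)\}$. Define
\begin{align*}
P(t,x,y)&:=Q_W\big(\Theta(t),\,y-y_1-\lambda(t)(x-x_1)\big)+Q_{M\B}(t-t_1,\,x-x_1),\\
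\Phi(t,x,y)&:=P(t,x,y)/\eps+\theta(t)S+\lambda(t)f(t)+|(t,x,y)-(\bar t,\bar x,\bar y)|^2 .
\end{align*}
For $x\in\Omega$ and $t$ near $\bar t$, we have $P=0$ exactly when $t\ge t_1$ and $(x,y)\in K(t)$. So Lemma \ref{lem:pen} applies, also if $\bar t=t_1$. It provides local maximum points $(t,x,y)$ of $u-\lambda V-\Phi$ on $I\times\Omega\times\OO$ that tend to $(\bar t,\bar x,\bar y)$ as $\eps\to0$. Along them, $V(t,x)\to V(\bar t,\bar x)$ and $P/\eps\to0$.

At such a point, let $(p_0,p)$ and $(q_0,q)$ be the gradients of $Q_W/\eps$ and $Q_{M\B}/\eps$. Since $\theta\ge0$ and $\lambda'=-\theta'\ge0$,
\begin{gather*}
D_y\Phi=p+o(1),\qquad D_x\Phi=-\lambda p+q+o(1),\\
\Phi_t\le-\theta\sigma_W(p)+\lambda'|p||x-x_1|-M|q|+\lambda'(f-S)+\lambda f'+o(1).
\end{gather*}
By H.1, uniformly in $s$,
\[
H(s,y,-D_y\Phi)-\lambda H(s,x,D_x\Phi/\lambda)\ge\theta H(s,y,-p)-M(1+|p|)|x-y|-M|q|+o(1).
\]
We insert these estimates in Lemma \ref{lem:dbl}. The terms $M|q|$ cancel, and \eqref{sign} gives
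\begin{equation}\label{key}
\begin{split}
\theta\eli_{s\to t}\{H(s,y,-p)+\sigma_W(p)\}&-(1+|p|)\big(\lambda'|x-x_1|+M|x-y|\big)\\
&\le-C\theta-\eta\lambda+o(1).
\end{split}
\end{equation}
In case (b), condition \eqref{adm} holds at $(t,x,y)$ for small $\eps$, by continuity. Hence, by Lemma \ref{lem:W}-(ii), the left-hand side of \eqref{key} is at least $-C\theta$. In case (a), we have $y-x=\eps p$ and $\eps|p|^2\le2P/\eps\to0$, so the left-hand side tends to $0$. Both cases contradict $\eta\lambda(\bar t)>0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:comp}}

\begin{proposition}\label{prop:loc}
Let $(t_0,z)\in I\times\Omega$.

Then, for all sufficiently small $\tau>0$,
\begin{equation}\label{loc}
(u-V)(t_0,z)\le\max\{(u-V)(t_0+\tau,x)\mid x\in\Omega\cap B(z,M\tau)\}.
\end{equation}
\end{proposition}

\begin{proof}
If $z\in\OO$, apply Lemma \ref{lem:tube} to the tube of type (a) starting from $z$ at time $t_0$.

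Let now $z=0\in\bdr\Omega$, in coordinates satisfying \eqref{ss}. Take $W,U,\kappa,C$ from Lemma \ref{lem:W} with $T=t_0+1$, and let $\Lambda$ be a Lipschitz constant of $g$. Fix $\beta\in(0,1/4]$ with
\begin{equation}\label{beta}
\beta(1+2M+2\Lambda+4\Lambda M)<\kappa,
\end{equation}
and shrink $U$ so that \eqref{star} holds on it. Let $\tau\in(0,1/2)$ be any number such that
\begin{equation}\label{tau}
[t_0-\tau,t_0+2\tau]\subset I,\qquad B(0,(2M+2)\tau)\subset U,\qquad 8M(2M+1)\tau\le\kappa .
\end{equation}
We proceed in three steps.

\medskip
\textsc{Step 1:} \emph{a family of admissible tubes.} Let $|t_1-t_0|\le\tau$ and $0<\delta\le\tau$. Let $x_1\in\Omega$ and $y_1\in\OO$ satisfy $|x_1|+|y_1|\le\beta\delta$. Writing $s:=t-t_1$, we claim that the tube on $[t_1,t_1+\tau]$ defined by
\begin{equation}\label{theta}
\theta:=(1-\beta)(1+s/\delta)^{-\beta}
\end{equation}
is admissible. Direct computation gives
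\begin{equation}\label{id}
\lambda\ge\beta,\qquad\lambda'=\frac{\beta\theta}{\delta+s},\qquad s\theta\le\Theta\le s,\qquad\delta+\Theta=\frac{(\delta+s)\theta}{1-\beta}\le4\tau\theta .
\end{equation}
Let $(x,y)\in K(t)$. By \eqref{tau}, the points $x$, $y$, and $y_1+\lambda(x-x_1)$ lie in $U$. Since $y-x\in y_1-x_1-\theta(x-x_1)+\Theta W$,
\begin{equation}\label{xy}
|x-y|\le\delta+(2M+1)\Theta\le4(2M+1)\tau\theta .
\end{equation}
Thus $M|x-y|\le\kappa\theta/2$. Moreover, $\lambda'|x-x_1|\le\beta M\theta<\kappa\theta/2$. This proves \eqref{adm}.

It remains to check that $g(y)<0$. Lemma \ref{lem:W}-(i) gives
\[
g(y)\le g(y_1+\lambda(x-x_1))-\kappa\Theta .
\]
If $s\le\delta$, then $\lambda\le2\beta\le1/2$, because $\lambda(t_1)=\beta$ and $\lambda'\le\beta/\delta$. So $s\le2\Theta$, and
\[
g(y)\le g(y_1)+2\beta\Lambda Ms-\kappa\Theta\le g(y_1)<0 .
\]
If $s\ge\delta$, then $\delta\le2\Theta$ and $|x|\le(1+M)s$. Using $|y_1-\lambda x_1|\le\beta\delta$, $g(x)\le0$, and \eqref{star}, we get
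\[
g(y)\le\beta\theta|x|+\Lambda\beta\delta-\kappa\Theta\le\big(\beta(1+M+2\Lambda)-\kappa\big)\Theta<0 .
\]
The claim follows.

\medskip
\textsc{Step 2:} \emph{synchronization.} We claim that there are $t^k\to t_0$, $x^k\to0$ in $\Omega$, and $y^k\to0$ in $\OO$ such that
\begin{equation}\label{syn}
u(t^k,y^k)\to u(t_0,0),\qquad V(t^k,x^k)\to V(t_0,0).
\end{equation}
Put $C_0:=\sup\varphi$. By H.2, the function $C_0t$ is a subsolution. The function $-C_0t$ is a supersolution. Indeed, at a contact point the spatial gradient $\nu$ of the test function lies in $T_\Omega(x)^-\subset\bar N_\Omega(x)$, so $H(\cdot,x,-\nu)\ge-C_0$ by H.2 and I.P.C.

By \eqref{ext}, there are $(s^k,z^k)\to(t_0,0)$ with $z^k\in\OO$ and $u(s^k,z^k)\to u(t_0,0)$. Put $t^k:=\max\{s^k,t_0\}$. For large $k$ we use the tubes of Step 1 with $\delta=\tau$, $x_1=0$, and $y_1=z^k$, and with a bound $S$ independent of $k$.

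First apply Lemma \ref{lem:tube} to the pair $(u,-C_0t)$, with $t_1=s^k$. Since $t^k-s^k\to0$, we have $\lambda(t^k)\to\beta$. So we obtain $y^k\to0$ in $\OO$ with $\liminf u(t^k,y^k)\ge u(t_0,0)$. Next apply the lemma to the pair $(C_0t,V)$, with $t_1=t_0$. We obtain $x^k\to0$ in $\Omega$ with $\limsup V(t^k,x^k)\le V(t_0,0)$. Semicontinuity now gives \eqref{syn}.

\medskip
\textsc{Step 3:} \emph{passage to the limit.} For large $k$, let $K_k$ be the tube of Step 1 that starts from $(x^k,y^k)$ at time $t^k$, with $\delta_k:=(|x^k|+|y^k|)/\beta$. Put
\[
\Delta_k(s):=\max\{u(t^k+s,y)-V(t^k+s,x)\mid(x,y)\in K_k(t^k+s)\}.
\]
Since $\delta_k\to0+$, we have $\theta_k(t^k+s)\to0$ for each $s>0$. As $\lambda_k\ge\beta$, also $\int_{t^k}^{t^k+\tau}\theta_k/\lambda_k\to0$. Hence, for fixed $S$ and $s\in(0,\tau]$, the function $m_k$ of Lemma \ref{lem:tube} satisfies
\[
m_k(t^k+s)=\Delta_k(s)+o(1).
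\]

Fix $\eta>0$. By upper semicontinuity, there is $s_0\in(0,\tau)$ such that, for large $k$, we have $u\le u(t_0,0)+\eta$ on $K_k$ up to time $t^k+s_0$. We apply Lemma \ref{lem:tube} on $[t^k,t^k+s_0]$ with $S=u(t_0,0)+\eta$. By \eqref{syn},
\[
\liminf_k\Delta_k(s_0)\ge(u-V)(t_0,0)-\frac{1-\beta}\beta\,\eta .
\]
We apply the lemma again on $[t^k,t^k+\tau]$, with $S$ a bound for $u$ on all the tubes. This gives $\Delta_k(\tau)\ge\Delta_k(s_0)+o(1)$. Finally, by \eqref{xy}, $|x-y|\to0$ uniformly on $K_k(t^k+\tau)$. By semicontinuity, $\limsup_k\Delta_k(\tau)$ is therefore at most the right-hand side of \eqref{loc}. Letting $\eta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:comp}]
The function
\[
\Delta(s):=\max\{(u-V)(s,x)\mid x\in\Omega\cap B(z,M(s-t))\}
\]
is upper semicontinuous on $[t,T]$. So there is a largest $s\in[t,T]$ with $\Delta(s)\ge\Delta(t)$. If $s<T$, Proposition \ref{prop:loc}, applied at a point realizing $\Delta(s)$, gives $\Delta(s+\tau)\ge\Delta(s)$ for small $\tau>0$. This is impossible, hence $s=T$.
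\end{proof}

\section{Hamilton-Jacobi equations on infinite horizon}

From now on $I=(0,+\infty)$, and we consider the further condition:
\begin{description}
\item[\normalfont H.3.] the function $\varphi$ in H.2 and I.P.C. is integrable on $\R^+$.
\end{description}

\subsection{Representation of weak solutions}

Let $\mathscr P(t)$ be the set of right-continuous step functions $p:[t,+\infty)\to\R^n$ that have finitely many jumps and vanish for large times. A \emph{strategy} at $(t,x)\in I\times\Omega$ is a map $\alpha$ assigning to each $p\in\mathscr P(t)$ an $(M+1)$-Lipschitz arc $\alpha[p]:[t,+\infty)\to\Omega$ starting from $x$, such that
\[
p=\tilde p\ \text{ on }[t,s)\quad\Longrightarrow\quad\alpha[p]=\alpha[\tilde p]\ \text{ on }[t,s].
\]
Writing $\xi=\alpha[p]$, we define the value function
\begin{equation}\label{val}
v(t,x):=\inf_\alpha\ \sup_{p\in\mathscr P(t)}\ \int_t^{+\infty}\big\{\ps{p(s)}{\xi'(s)}-H(s,\xi(s),p(s))\big\}\,ds .
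\end{equation}
The integral converges by H.1-3. Without constraints, games of this kind go back to \cite{ES,I88,Su}. The pointwise supremum of the integrand over $p$ is the Fenchel transform $H^*(s,\xi,\xi')$. So \eqref{val} is the non-convex counterpart of the variational formula in \cite{Ba}.

\begin{theorem}[Representation]\label{th:rep}
Assume \textup{H.1-3} and \textup{I.P.C.}, and let $\Omega$ be semismooth.

Then $v$ is continuous on $I\times\Omega$. Moreover, for $V:I\times\Omega\to\R$, the following statements are equivalent:
\begin{enumerate}
\item $V=v$;
\item $V$ is a weak solution of \eqref{HJ} satisfying \eqref{van}.
\end{enumerate}
\end{theorem}

We say that $H_k\to H$ \emph{weakly in time} if $\int_0^tH_k(s,x,p)\,ds\to\int_0^tH(s,x,p)\,ds$ for all $t,x,p$. This covers the averaging of fast oscillations. For stability under this convergence without constraints, see \cite{Bar}.

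\begin{theorem}[Stability]\label{th:stab}
Let $\Omega$ be semismooth. Assume that $H$ and $H_k$, $k\in\mathbb N$, satisfy \textup{H.1-3} and \textup{I.P.C.} with $M$, $\varphi$, and $r=r(z,T)$ independent of $k$, and that $H_k\to H$ weakly in time.

Then the value functions $v_k$ of $H_k$ converge to $v$ uniformly on compact subsets of $I\times\Omega$.
\end{theorem}

Both theorems are proved in Section \ref{sec:proofs}.

\subsection{Dynamic programming inequalities}

\begin{lemma}\label{lem:dp}
Assume \textup{H.1-3} and \textup{I.P.C.}, and let $\Omega$ be semismooth. Let $(t,x)\in I\times\Omega$, $h>0$, and $\bar p\in\R^n$. Put $B_h:=B(x,(M+1)h)$ and $c:=M(M+1)(1+|\bar p|)$.

Then:
\begin{enumerate}
\item $|v(t,x)|\le\int_t^{+\infty}\varphi$;
\item we have
\[
v(t,x)+\int_t^{t+h}H(s,x,\bar p)\,ds\ge\inf_{y\in\Omega\cap B_h}\{v(t+h,y)+\ps{\bar p}{y-x}\}-ch^2;
\]
\item if $B_h\subset\OO$, then
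\[
v(t,x)+\int_t^{t+h}H(s,x,\bar p)\,ds\le\sup_{y\in B_h}\{v(t+h,y)+\ps{\bar p}{y-x}\}+ch^2;
\]
\item with the notation of Lemma \ref{lem:W}, if $B_h\subset U$ and $t+h\le T$, then
\[
v(t,x)\le Ch+\sup_{y\in x+hW}v(t+h,y).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The lower bound in (i) follows by taking $p\equiv0$. For the upper bound, define
\[
F(s,y):=\{q\in M\B\mid\ps{\bar p}q\le H(s,y,\bar p)+\varphi(s)\}.
\]
For $y\in\Omega$ and $\nu\in\bar N_\Omega(y)$ we have $H(s,y,-\nu)\ge-\varphi(s)$. By the minimax theorem and H.1,
\[
\min\{\ps{\bar p}q\mid q\in M\B\cap\bar N_\Omega(y)^-\}=\sup_{\nu\in\bar N_\Omega(y)}\big(-M|\bar p+\nu|\big)\le H(s,y,\bar p)+\varphi(s).
\]
So $F(s,y)$ meets $T_\Omega(y)$, and Lemma \ref{lem:via} applies. Select one of its arcs for each initial datum and each $\bar p$. Given $p\in\mathscr P(t)$, concatenate the selected arcs over the maximal intervals on which $p$ is constant. This defines a strategy for which the integrand in \eqref{val} is at most $\varphi$, and (i) follows.

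Next, let $\alpha$ be any strategy. All controls equal to $\bar p$ on $[t,t+h)$ produce the same arc $\xi$ on $[t,t+h]$. Their continuations define a strategy at $(t+h,y)$, where $y:=\xi(t+h)$. Hence the supremum in \eqref{val} is at least
\[
\ps{\bar p}{y-x}-\int_t^{t+h}H(s,\xi(s),\bar p)\,ds+v(t+h,y),
\]
and H.1 gives (ii).

For (iii) and (iv), we prescribe a strategy on $[t,t+h]$ and continue it by an $\eps$-optimal strategy at the point reached. In (iii), take $\xi'=-M(p-\bar p)/|p-\bar p|$, with $\xi'=0$ where $p=\bar p$. The arc stays in $B_h$, and the integrand equals
\[
\ps{\bar p}{\xi'}-M|p-\bar p|-H(s,\xi,p)\le\ps{\bar p}{\xi'}-H(s,\xi,\bar p).
\]
In (iv), take $\xi'=w(p)$, where $w(p)$ is a fixed minimizer of $\ps p\cdot$ on $W$. Then $\xi(s)\in x+(s-t)W\subset\Omega$ by Lemma \ref{lem:W}-(i). The integrand equals $-\sigma_W(-p)-H(s,\xi,p)$, which is at most $C$ by Lemma \ref{lem:W}-(ii).
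\end{proof}

For uniformly bounded functions $v_k$ on $I\times\Omega$, we use the half-relaxed limits of Barles and Perthame (cf. \cite{BP,CIL}):
\[
\overline v(t,x):=\limsup_{k\to\infty,\ (s,y)\to(t,x)}v_k(s,y),\qquad
\underline v(t,x):=\liminf_{k\to\infty,\ (s,y)\to(t,x)}v_k(s,y).
\]
For a constant sequence, these are the semicontinuous envelopes. The next lemma needs no regularity of $\Omega$.

\begin{lemma}\label{lem:lim}
Let $H_k$ and $H$ satisfy \textup{H.1-2} with the same $M$ and $\varphi$, and let $H_k\to H$ weakly in time. Let $v_k$ be uniformly bounded functions satisfying the inequalities \textup{(ii)} and \textup{(iii)} of Lemma \ref{lem:dp} for $H_k$.

Then $\underline v$ is a supersolution for $H$, and the restriction of $\overline v$ to $I\times\OO$ is a subsolution.
\end{lemma}

\begin{proof}
If $(t_k,x_k)\to(t,x)$, then H.1-2 and weak convergence give
\[
\int_{t_k}^{t_k+h}H_k(s,x_k,\bar p)\,ds\to\int_t^{t+h}H(s,x,\bar p)\,ds .
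\]
By compactness of the balls, $\underline v$ satisfies (ii) and $\overline v$ satisfies (iii), both for $H$. Let $\underline v-\Psi-\int_0^\cdot b$ have a local minimum at $(t,x)$, and take $\bar p:=-D_x\Psi(t,x)$. Uniformly for $y\in\Omega\cap B_h$,
\[
\underline v(t+h,y)+\ps{\bar p}{y-x}\ge\underline v(t,x)+h\Psi_t(t,x)+\int_t^{t+h}b+o(h).
\]
So (ii) yields
\[
\int_t^{t+h}\{H(s,x,\bar p)-b(s)\}\,ds\ge h\Psi_t(t,x)+o(h),
\]
which implies the supersolution inequality. The subsolution inequality follows from (iii) in the same way, with the inequalities reversed.
\end{proof}

\subsection{Proof of Theorems \ref{th:rep} and \ref{th:stab}}\label{sec:proofs}

Let $H_k$ be as in Theorem \ref{th:stab}. By Lemmas \ref{lem:dp} and \ref{lem:lim}, $\underline v$ is a supersolution and the restriction $u$ of $\overline v$ to $I\times\OO$ is a subsolution. Extend $u$ by \eqref{ext}. For $z\in\bdr\Omega$, the objects of Lemma \ref{lem:W} do not depend on $k$. So Lemma \ref{lem:dp}-(iv) gives, for small $h>0$,
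\[
\overline v(t,z)\le Ch+\max_{y\in z+hW}\overline v(t+h,y).
\]
Since $z+hW\subset\OO$, letting $h\to0$ shows that $\overline v\le u$ on $I\times\Omega$. By Lemma \ref{lem:dp}-(i), both $u$ and $\underline v$ satisfy \eqref{van}. Theorem \ref{th:comp}, with $T\to+\infty$, gives $u\le\underline v$. Therefore $\overline v=\underline v$. Thus $v_k$ converges, uniformly on compact sets, to a continuous weak solution satisfying \eqref{van}.

Taking $H_k\equiv H$, we see that $v$ is continuous and that (i) implies (ii) in Theorem \ref{th:rep}. Conversely, let $V$ satisfy (ii), and let $u$ be the associated subsolution, extended by \eqref{ext}. Since $V$ is lower semicontinuous, $V\le u$ on $I\times\Omega$. Applying Theorem \ref{th:comp} to the pairs $(v,V)$ and $(u,v)$, we obtain $v\le V\le u\le v$. This proves Theorem \ref{th:rep}. It also identifies the limit of $v_k$ with $v$, which proves Theorem \ref{th:stab}. \qed

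\section{Failure of comparison on Lipschitz sets}

We end by showing that semismoothness cannot be omitted from Theorem \ref{th:comp}. The zigzag constraint below is modelled on the counterexamples to distance estimates in \cite{BFV}.

\begin{proposition}
There are a Lipschitz set $\Omega\subset\R^3$, semismooth at every boundary point but one, and a Hamiltonian satisfying \textup{H.1-3} and \textup{I.P.C.}, with the following property. Some subsolution $u$ and some supersolution $V$ vanish for $t>3$ and satisfy $u>V$ at a point of $I\times\OO$.
\end{proposition}

\begin{proof}
Let $\gamma:\R\to\R$ vanish on $(-\infty,0]$, satisfy $\gamma(2^j)=(-2)^j$ for $j\in\mathbb Z$, and be affine on each $[2^j,2^{j+1}]$. Its slopes on these intervals are alternately $3$ and $-3$. Put
\[
\Omega:=\big\{x\in\R^3\mid x_3\ge\min\{|x_1|,\,|x_2-\gamma(x_1)|\}\big\}.
\]
This set is Lipschitz, and it is locally polyhedral away from the origin. With $s:=t-1$, define
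\begin{gather*}
\bar\xi(t):=\big(s,\,\gamma(s),\,\max\{0,-s/2\}\big),\qquad D(t):=\operatorname{co}\big(\tfrac15\B\cup\{\bar\xi'(t)\}\big),\\
\ell(t,x):=\mathbf 1_{[2,3]}(t)\min\{1,|s-x_1|\},\qquad H(t,x,p):=\sigma_{D(t)}(p)-\ell(t,x),
\end{gather*}
where $\bar\xi':=0$ at the points of non-differentiability. Then H.1-3 and I.P.C. hold with $M=4$, $\varphi=\mathbf 1_{[2,3]}$, and $r=1/5$.

Let $v_0(t,x)\in[0,1]$ be the infimum of $\int_t^{+\infty}\ell(\cdot,\xi)$ over the arcs in $\Omega$ with $\xi(t)=x$ and $\xi'\in D$ a.e. Along such arcs $\ell\ge\ps{\bar p}{\xi'}-H(\cdot,\xi,\bar p)$, with equality when $\xi'$ maximizes $\ps{\bar p}\cdot$ on $D$. By dynamic programming, $v_0$ satisfies (ii) and (iii) of Lemma \ref{lem:dp}. By Lemma \ref{lem:lim}, its envelopes give a subsolution $u$ and a supersolution $V$, both vanishing for $t>3$.

The arc $\bar\xi$ lies in $\Omega$ and has zero cost. So $V(1/2,z)=0$, where $z:=\bar\xi(1/2)\in\OO$. It is enough to prove that $v_0(1/2,z-(\eps,0,0))\ge1/4$ for all $\eps>0$.

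Let $\xi$ be an admissible arc starting from that point at time $1/2$. Write $\xi-\bar\xi=(-a,e,h)$, regarded as a function of $s$. Almost everywhere, $\xi'=(1-\vartheta)\bar\xi'+\vartheta w$ with $\vartheta\in[0,1]$ and $|w|\le1/5$. Hence
\[
a'=\vartheta(1-w_1)\ge\tfrac45\vartheta,\qquad h'\le\tfrac7{10}\vartheta,\qquad|e'+\gamma'a'|=\vartheta|w_2-\gamma'w_1|\le a' .
\]
In particular, $a$ is non-decreasing, $a\ge\eps$, and $h\le a$.

We claim that $a(\rho)\ge\rho/4$ for all $\rho=2^j$. This is clear for small $\rho$. Suppose that it holds at $\rho$ and that $a(2\rho)<\rho/2$. Let $\mu=\pm3$ be the slope of $\gamma$ on $[\rho/2,\rho]$. At $s=\rho$ and $s=2\rho$, we have $\xi_1\in(s/2,s)$ and $\xi_3=h\le a<\xi_1$. So the constraint forces $|\xi_2-\gamma(\xi_1)|\le a$, that is,
\[
|e(\rho)+\mu a(\rho)|\le a(\rho),\qquad|e(2\rho)-\mu a(2\rho)|\le a(2\rho).
\]
Since $\gamma'=-\mu$ on $(\rho,2\rho)$, it follows that
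\[
5a(\rho)\le|e(\rho)-\mu a(\rho)|\le a(2\rho)+\big(a(2\rho)-a(\rho)\big).
\]
Thus $a(2\rho)\ge3a(\rho)\ge3\rho/4$, a contradiction. The claim follows by induction. So $a\ge1/4$ for $s\ge1$, and the cost of $\xi$ is at least $1/4$.
\end{proof}

\end{document}
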